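# Tight Bounds for Replacing Adjusted Scoring Rules with Slot-Specific Priorities in Controlled School Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under an adjusted scoring rule, a student's bonus depends on how many students of her type the school admits. Kitahara and Okumura (2026) give a two-seat example in which no slot-specific priorities reproduce such a rule. We determine how large this gap can be. We consider a school with $q$ seats that finds every student acceptable. It fills its seats in $r$ rounds by deterministic slot-specific priorities, which may depend on whom earlier rounds admitted. With two types, the best worst-case guarantee is exactly $\lceil (q+1-2^r)/(5\cdot 2^r-4)\rceil$ misallocated seats. For one round this is $\lceil (q-1)/6\rceil$, and the bonus function of the original example attains it. With $m$ types, we find the exact number of rounds needed for stability. We also show that the number of correctly allocated seats that can be guaranteed is $\min\{q,\ r+qr/\log_2(2+m/q)\}$, up to absolute constant factors.

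**Keywords**: Controlled school choice; Adjusted scoring; Slot-specific priorities; Precedence order; Lower bounds

**JEL Classification Numbers**: C78; D47

## 1 Introduction

Affirmative action policies are usually announced before applications arrive. A school sets seats aside for some groups, awards bonus points to others, and fixes the order in which its seats are filled. All of these measures can be written as slot-specific priorities (Kominers and Sönmez, 2016): each seat has its own ranking of students, and the seats choose one after another.

Kitahara and Okumura (2026) argue that fixed reserves and fixed bonuses balance diversity and academic preparation poorly, because the appropriate levels depend on who applies. Their adjusted scoring rule lets the bonus for a type fall as more students of that type are admitted, and they construct a stable and group strategy-proof mechanism for it. In their Appendix E, they show that slot-specific priorities cannot reproduce one such rule in a school with two seats.

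That example does not reveal whether the difference matters in a large school. A school with hundreds of seats can give each seat a different bonus and order the seats carefully, and one might expect the discrepancy to shrink to a rounding error. This study shows that it does not.

We measure the error of an admission rule by the number of admitted students who must be replaced to reach a stable assignment. We also let the school proceed in $r$ rounds, redesigning its slots after each round with full knowledge of the students admitted so far. One round gives ordinary slot-specific priorities, and one round per seat suffices for the adjusted scoring rule itself. Throughout, rules are deterministic, all students are acceptable, and guarantees are worst-case.

We obtain three results. First, with two types and $q$ seats, an error of at most $e$ can be guaranteed if and only if
$$q+4e+1\le 2^r(5e+1).$$
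Thus the best slot-specific priorities misallocate about one sixth of the seats in the worst case. Two rounds reduce the fraction to $1/16$ and three rounds to $1/36$. The one-sixth bound already holds for the square-root diversity objective of Kitahara and Okumura (2026).

Second, with $m$ types, the number of rounds needed for stability equals the number of times the map $n\mapsto n-\lceil n/m\rceil$ must be applied to take $q$ to zero. It is $\lceil\log_2(q+1)\rceil$ for two types. If $m\ge q$, it is $q$, so the priorities must be revised after every single admission.

Third, for all $q$, $m$ and $r$, we determine up to constant factors how many seats can be allocated correctly. If $m\ge q2^q$, slot-specific priorities can guarantee only one.

## 2 Literature Review

The closest result is Appendix E of Kitahara and Okumura (2026), which gives the lower bound in our Theorem 1 for two seats and one round. Çelebi and Flynn (2023) study closely related adaptive priority mechanisms and characterize when a pure priority or quota policy is optimal. Our comparison class contains all slot-specific priorities and their multi-round versions, and we compute the best guarantee within it.

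Slot-specific choice is also called lexicographic choice. Chambers and Yenmez (2018) show that a path independent, capacity-filling choice rule need not be lexicographic. Doğan et al. (2021) characterize lexicographic rules when capacity varies. These studies concern exact representation, whereas we measure the distance to the nearest such rule. Echenique et al. (2026) derive reserves and quotas from the applicant pool, which our school does not observe when it designs its slots.

Dur et al. (2018, 2020) show that the order of seats matters, because strong applicants use up whichever seats come first. See also Noda and Yago (2026). Our lower bounds in Theorems 1 and 2 exploit this effect and show that no design of the seats removes it.

Finally, we borrow several techniques. Lemma 3 is a version of the pigeonhole step familiar from selection in sorted lists (see Frederickson and Johnson, 1982). The proof of Theorem 3 uses Ramsey's theorem in the manner of Yao (1981), a counting argument from two-stage group testing (see De Bonis et al., 2005), and the standard random construction of dispersers (see Radhakrishnan and Ta-Shma, 2000).

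## 3 Basic Model

A school has $q\ge1$ seats, and $T$ is a set of $m\ge2$ types. A **problem** specifies a finite set $I$ of at least $q$ potential applicants, a type $\tau(i)\in T$ and a score $\sigma_i\in[0,1]$ for each $i\in I$, and a non-increasing bonus function $\alpha_t:\mathbb Z_+\to\mathbb R$ for each $t\in T$. For $J\subseteq I$, let $J^t$ be the set of type $t$ students in $J$. The adjusted score of $i$ given $J$ is
$$f_i(J)=\sigma_i+\alpha_{\tau(i)}\big(|J^{\tau(i)}|\big).$$

An **applicant set** is a set $X\subseteq I$ with $|X|\ge q$. (With fewer applicants, everyone is admitted.) A set $K\subseteq X$ is **stable** if $|K|=q$ and
$$f_j(K\setminus\{j\})\ge f_i(K\setminus\{j\})\quad\text{for all }j\in K\text{ and }i\in X\setminus K.$$
This is the stability of Kitahara and Okumura (2026) for one school that finds all students acceptable.

A **slot** is a linear order on $I$. When its turn comes, it admits its highest-ranked applicant among those still waiting. An **$r$-round rule** $C$ selects, at the start of each round $1,\dots,r$, a possibly empty list of slots, which then admit in order. The list, including its length, may depend on the round and on the sequence of students admitted so far. It may not depend on $X$ in any other way. The lists contain $q$ slots in total, and $C(X)$ denotes the set admitted. One-round rules are exactly slot-specific priorities.

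The **error** of $C$ at $X$ is the minimum of $|C(X)\setminus K|$ over the stable sets $K$ of $X$. The rule **guarantees** $e$ if its error is at most $e$ at every applicant set.

**Definition 1.** $E(q,m,r)$ is the least integer $e$ such that every problem with $q$ seats and $m$ types has an $r$-round rule that guarantees $e$.

Note that the rule may be tailored to the problem. Its slots need not respect scores and may distinguish students by name.

Next, we introduce the slots used in our constructions. A problem is **generic** if $\sigma_i+\alpha_{\tau(i)}(x)\ne\sigma_j+\alpha_{\tau(j)}(y)$ whenever $i\ne j$ and $0\le x,y\le|I|$. A small perturbation of the scores makes any problem generic and preserves all strict inequalities among these numbers. Sets that are stable after the perturbation are then stable before it. Hence upper bounds on $E$ need only be proved for generic problems.

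For the rest of this section, fix a generic problem and an applicant set $X$. If $i$ has the $n$-th highest score in $X^t$, her **value** is $\sigma_i+\alpha_t(n-1)$.

**Lemma 1.** *The $q$ applicants with the highest values form the only stable set $K$. It consists of the $o_t=|K^t|$ highest-scoring applicants of each type $t$. For all $i\in K^{t'}$ and $j\in X^t\setminus K$,*
$$\sigma_i+\alpha_{t'}(o_{t'}-1)>\sigma_j+\alpha_t(o_t).\tag{1}$$

We call the members of $K$ **right** and the other applicants **wrong**.

For $x\in\{0,\dots,q-1,\infty\}^T$, the **bonus slot** $x$ ranks students by $\sigma_i+\alpha_{\tau(i)}(x_{\tau(i)})$. Students whose type has $x_t=\infty$ are placed last, in order of score. The slot is **reserved** for $t$ if $x_t$ is its only finite entry. A rule made of bonus slots admits the applicants of each type in order of score.

**Lemma 2.** *Suppose that a right student of type $t'$ is waiting and that $x_{t'}<o_{t'}$. If the bonus slot $x$ admits a wrong student of type $t$, then $x_t<o_t$.*

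**Lemma 3.** *Suppose that $d_t$ students of each type $t$ have been admitted and $n\ge1$ seats are vacant. Let $h=\lceil n/m\rceil$. Then $h$ consecutive bonus slots with $x_t=d_t+h-1$ for all $t$ admit only right students.*

Appendix A proves these lemmas. Lemma 3 says that a fixed bonus can safely fill a fraction $1/m$ of the vacant seats.

## 4 Two Types

Let $T=\{A,B\}$ and fix an integer $e\ge0$. For a generic problem, we construct the list of each round as follows, cutting it off when no seats remain.

**Step 1.** In round 1, list $e$ slots reserved for $A$ and $e$ slots reserved for $B$. In a later round, list $e$ slots reserved for the *leading type*. If some type has no admitted student, one such type is leading. Otherwise, the leading type is the one whose last admitted student has the higher value. Let $d_t$ be the number of type $t$ students admitted in earlier rounds plus the number of slots just reserved for $t$.

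**Step 2.** List the $\lceil(q-d_A-d_B)/2\rceil$ slots of Lemma 3 for $(d_A,d_B)$.

**Step 3.** List $e$ bonus slots $(d_A,\ q-1-d_A)$ and then $e$ bonus slots $(q-1-d_B,\ d_B)$.

The school can compute the values needed in Step 1, because each type is admitted in order of score. For the appropriate $e$, this rule is optimal.

**Theorem 1.** *For all $q\ge1$ and $r\ge1$,*
$$E(q,2,r)=\left\lceil\frac{q+1-2^r}{5\cdot2^r-4}\right\rceil .$$
*In particular, $E(q,2,1)=\lceil(q-1)/6\rceil$.*

The proof appears in Appendix C. Ignoring rounding, the fraction one sixth arises as follows. Suppose that a one-round rule guarantees $e$. At most $e$ slots can prefer an ordinary student to an outstanding student of a given type, because $q$ such outstanding students might apply. Hence, if $q/2$ of them apply, all are admitted by the first $q/2+e$ slots.

Now choose the ordinary scores so that each type should receive half of the seats. The last $q/2-e$ slots should admit type $B$ if the outstanding students were of type $A$, and type $A$ in the opposite case. They face the same kinds of waiting applicants in both cases, so each errs in one of them. Therefore $q/2-e\le2e$.

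This argument does not need a specially designed bonus function.

**Proposition 1.** *Let $\alpha_A=0$, and let $\alpha_B$ be any strictly decreasing function with values in $(0,1/2]$. For every $q$, there is a problem with these bonus functions in which every one-round rule has error at least $\lceil(q-1)/6\rceil$ at some applicant set.*

This is also proved in Appendix C. It covers $\alpha_B(x)=\frac12(\sqrt{x+1}-\sqrt x)$, the bonus in Example 3 and Appendix E of Kitahara and Okumura (2026).

#### Example 1

Let $q=601$ and $\alpha_A=0$. Our one-round rule first reserves 100 seats for each type. It then fills 201 seats with bonus $\alpha_B(300)$, 100 seats with bonus $\alpha_B(500)$, and 100 seats with bonus $\alpha_B(100)$. Further rounds reduce the error as follows.

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7–9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $E(601,2,r)$ | 100 | 38 | 17 | 8 | 4 | 2 | 1 | 0 |

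## 5 Many Types

First, we ask how many rounds stability requires. Let $g(n)=n-\lceil n/m\rceil$, and let $g^r$ be its $r$-fold iterate.

**Theorem 2.** *For all $q\ge1$, $m\ge2$ and $r\ge1$,*
$$\frac{g^r(q)}{m(m+1)}\le E(q,m,r)\le g^r(q).$$
*Hence $E(q,m,r)=0$ if and only if $g^r(q)=0$. The least such $r$ is $\Theta(m\log(1+q/m))$, and it equals $q$ if $m\ge q$.*

Appendix C contains the proof. The upper bound applies Lemma 3 once per round. Thus, if stability is required, arbitrary slot-specific priorities save no rounds compared with a single bonus per type in each round.

Second, we consider few rounds and many types. The informative quantity is then $q-E(q,m,r)$, the number of correctly allocated seats that can be guaranteed.

**Theorem 3.** *For all $q\ge1$, $m\ge2$ and $r\ge1$, let $L=\log_2(2+m/q)$ and $M=\min\{q,\ r+qr/L\}$. Then*
$$\frac{M}{49}\le q-E(q,m,r)\le2M.$$
*Moreover, if $m\ge q2^{qr}$, then $q-E(q,m,r)=\min\{q,r\}$.*

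We prove this in Appendix D. The impossibility part uses a simple policy, in which only the first admitted student of each type receives a bonus. A school that wants students from as many districts as possible has such a policy. We find applicants for whom every slot either takes one of a few high-scoring types or takes a low-scoring student.

## 6 Concluding Remarks

The flexibility of adjusted scoring rules cannot be recovered by designing seats in advance. In the worst case, one sixth of the seats are misallocated with two types, and almost all seats are misallocated in a large school when types greatly outnumber seats.

Two of our constructions can be used directly in markets with several schools. With one-round rules, deferred acceptance is strategy-proof (Kominers and Sönmez, 2016). A rule with zero error in a generic problem selects the unique stable set, so it coincides with the choice function of Kitahara and Okumura (2026). Their Theorem 1 then gives stability and group strategy-proofness. We make no incentive claim for multi-round rules with positive error.

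Our analysis has some limitations. It counts seats and does not measure the loss in a school's objective. The lower bounds use very large sets of potential applicants. In Theorems 1 and 2 this is only because slots may distinguish students by name, but Theorem 3 also uses very many score levels. The expected error of randomized rules and the exact value of $E(q,m,r)$ for general $m$ remain open.

## References

Çelebi, O., Flynn, J.P. 2023. "Adaptive priority mechanisms," Working paper.

Chambers, C.P., Yenmez, M.B. 2018. "On lexicographic choice," Economics Letters 171, 222–224.

De Bonis, A., Gąsieniec, L., Vaccaro, U. 2005. "Optimal two-stage algorithms for group testing problems," SIAM Journal on Computing 34(5), 1253–1270.

Doğan, B., Doğan, S., Yıldız, K. 2021. "Lexicographic choice under variable capacity constraints," Journal of Public Economic Theory 23(1), 172–196.

Dur, U., Kominers, S.D., Pathak, P.A., Sönmez, T. 2018. "Reserve design: Unintended consequences and the demise of Boston's walk zones," Journal of Political Economy 126(6), 2457–2479.

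Dur, U., Pathak, P.A., Sönmez, T. 2020. "Explicit vs. statistical targeting in affirmative action: Theory and evidence from Chicago's exam schools," Journal of Economic Theory 187, 104996.

Echenique, F., Mekonnen, T., Yenmez, M.B. 2026. "Diversity as majorization," arXiv:2608.11497.

Frederickson, G.N., Johnson, D.B. 1982. "The complexity of selection and ranking in X+Y and matrices with sorted columns," Journal of Computer and System Sciences 24(2), 197–208.

Kitahara, M., Okumura, Y. 2026. "A stable and strategy-proof controlled school choice mechanism with integrated and flexible rules," International Journal of Game Theory 55, 25. (Numbering follows the arXiv version of March 2025.)

Kominers, S.D., Sönmez, T. 2016. "Matching with slot-specific priorities: Theory," Theoretical Economics 11(2), 683–710.

Noda, S., Yago, A. 2026. "The role of precedence order in matching with multi-criteria admissions," arXiv:2607.29139.

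Radhakrishnan, J., Ta-Shma, A. 2000. "Bounds for dispersers, extractors, and depth-two superconcentrators," SIAM Journal on Discrete Mathematics 13(1), 2–24.

Ramsey, F.P. 1930. "On a problem of formal logic," Proceedings of the London Mathematical Society 30, 264–286.

Yao, A.C. 1981. "Should tables be sorted?" Journal of the ACM 28(3), 615–628.

## Appendix A

### Proof of Lemma 1

Values are distinct and fall with the score within each type. Hence the set $K$ of the $q$ highest values contains the highest-scoring applicants of each type. The left side of (1) is at least the lowest value in $K^{t'}$, and the right side is at most the highest value in $X^t\setminus K$. This proves (1). Stability follows from (1) for pairs of different types, and from the order of scores for pairs of the same type.

Conversely, any stable set contains the highest-scoring applicants of each type. Apply stability to the last admitted student of one type and the first rejected student of another. This shows that every admitted value exceeds every rejected value. **Q.E.D.**

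### Proof of Lemma 2

Let $i$ be the waiting right student and $j$ the admitted wrong student. Since $x_{t'}$ is finite and the slot ranks $j$ above $i$, $x_t$ is finite. If $x_t\ge o_t$, then (1) gives
$$\sigma_i+\alpha_{t'}(x_{t'})\ge\sigma_i+\alpha_{t'}(o_{t'}-1)>\sigma_j+\alpha_t(o_t)\ge\sigma_j+\alpha_t(x_t),$$
a contradiction. **Q.E.D.**

### Proof of Lemma 3

The inequality $x_t<o_t$ is equivalent to $o_t-d_t\ge h$. A type satisfying it has a right student waiting at each of the $h$ slots. Some type satisfies it, because $\sum_t(o_t-d_t)=n$. If a slot admitted a wrong student, her type would satisfy it too, by Lemma 2. A student of the same type with a higher score would then be waiting, which is impossible. **Q.E.D.**

## Appendix B

This appendix develops the tools for the lower bounds. We allow any nonnegative scores, since scores and bonuses can be rescaled together.

Student $i$ **outranks** $j$ if $\sigma_i+\alpha_{\tau(i)}(q-1)>\sigma_j+\alpha_{\tau(j)}(0)$. A student outranked by $q$ applicants belongs to no stable set: if she were admitted, one of them would be rejected, violating stability.

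**Lemma 4.** *Consider at most $c$ disjoint sets with at least $c^kN$ elements each, and $k$ linear orders on their union. Each set has an $N$-element subset such that every order ranks any two of these subsets one entirely above the other.*

**Proof.** By iteration, it suffices to treat $k=1$. Scan the order from the top until $N$ elements of one set have appeared, and take them as its subset. Delete the scanned elements from the other sets, each of which keeps at least $(c-1)N$ elements. Repeat with those sets. **Q.E.D.**

In each problem below, $I$ is the disjoint union of $c$ **cells**, and the students in a cell share a type and a score. Let $N_r=q$ and $N_\ell=c^q(N_{\ell+1}+q)$ for $\ell<r$. Each cell has $N_0$ students. Fix an $r$-round rule $C$.

A **state after round $\ell$** is a pair $(D,Z)$ of disjoint sets of students with the following properties.

1. $Z$ is nonempty, and every cell that meets $Z$ has at least $N_\ell$ students in $Z$.
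2. On the applicant set $D\cup Z$, the first $\ell$ rounds admit exactly $D$.

The cells meeting $Z$ are **live**, and we identify them with their parts in $Z$. The state after round 0 is $(\emptyset,I)$.

The following observation is used throughout. *The first $\ell$ rounds run identically on all applicant sets $X$ with $D\subseteq X\subseteq D\cup Z$.* Indeed, by induction on the slots, the student whom a slot admits from $D\cup Z$ is also its best waiting applicant in $X$. Hence, for $\ell<r$, round $\ell+1$ uses the same list for all these sets.

By Lemma 4, we can shrink every live cell to $N_{\ell+1}+q$ students so that no slot of this list interleaves two live cells. We always do so. Each slot of the round then ranks the live cells linearly.

Let $\mathcal F$ be a nonempty family of live cells. If the applicants are $D$ and the cells in $\mathcal F$, each slot of round $\ell+1$ admits a student from its top cell in $\mathcal F$. Add these students to $D$, and let the new $Z$ be what remains of the cells in $\mathcal F$. This is a state after round $\ell+1$, and we say that we **advance with** $\mathcal F$. By the observation, we may then discard any live cells, provided one remains.

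In Appendix C, the problem contains an **ordinary cell** $O(t,x)$ of type $t$ and score $\gamma(t,x)$ for each $t\in T$ and $x\in\{0,\dots,q\}$, where
$$\gamma(t',x')+\alpha_{t'}(x'-1)>\gamma(t,x)+\alpha_t(x)\quad\text{whenever }t'\ne t\text{ and }x'\ge1.\tag{2}$$
For instance, (2) holds if
$$\alpha_t(x)=-x\quad\text{and}\quad\gamma(t,x)=x.\tag{3}$$
Under (3), a score advantage of $q$ suffices to outrank a student.

**Lemma 5.** *Suppose that (2) holds and $C$ guarantees $e$. Consider a state in which all ordinary cells are live, $n$ seats are vacant, and the next round has $k$ slots. For each $t$, let $H_t$ be a live non-ordinary cell of type $t$. Let $\rho_t$ be the number of these slots that rank some ordinary cell above $H_t$. Then*
$$m(k-me-1)\le n-1+\sum_t\rho_t.\tag{4}$$
*Moreover, $\rho_t\le e$ if the students of $H_t$ outrank all ordinary students.*

**Proof.** Let $h=k-me-1$ and suppose that $mh\ge n+\sum_t\rho_t$. Then $h\ge0$. Let $y_t$ count the slots, among the first $h$, that rank $H_t$ above all ordinary cells. Since $y_t\ge h-\rho_t$, we have $\sum_ty_t\ge n$. Choose integers $0\le z_t\le y_t$ with sum $n$, and let $o_t=|D^t|+z_t$. Then $\sum_to_t=q$.

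Each of the last $me+1$ slots has a top cell among the $m$ cells $O(t,o_t)$. Hence, for some type $t^*$, the cell $O(t^*,o_{t^*})$ is top for at least $e+1$ of them. Let $X$ consist of $D$, these $m$ cells, and $z_{t^*}$ students of $H_{t^*}$.

Since $z_{t^*}\le y_{t^*}$, the first $h$ slots admit all the applicants from $H_{t^*}$. The last slots then admit at least $e+1$ further students of type $t^*$. Thus
$$|C(X)^{t^*}|\ge o_{t^*}+e+1.$$

We claim that every stable set $K$ of $X$ has $|K^{t^*}|\le o_{t^*}$. Suppose not. At most $o_{t^*}$ applicants of type $t^*$ lie outside $O(t^*,o_{t^*})$, so $K$ contains some $j$ from that cell. Another type $t'$ has $|K^{t'}|<o_{t'}$, and some applicant $i$ from $O(t',o_{t'})$ is not in $K$. By (2),
$$f_i(K\setminus\{j\})\ge\gamma(t',o_{t'})+\alpha_{t'}(o_{t'}-1)>\gamma(t^*,o_{t^*})+\alpha_{t^*}(o_{t^*})\ge f_j(K\setminus\{j\}),$$
contradicting stability. The claim implies that the error at $X$ exceeds $e$. This contradiction proves (4).

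For the last statement, let the applicants be $D$, $H_t$ and all ordinary cells. The round admits $\rho_t$ ordinary students, and each is outranked by at least $q$ applicants. Hence $\rho_t\le e$. **Q.E.D.**

## Appendix C

### Proof of Theorem 1

The stated expression is the least integer $e\ge0$ satisfying
$$q+4e+1\le2^r(5e+1).\tag{5}$$

**Sufficiency of (5).** Consider the rule of Section 4 in a generic problem. Round 1 leaves $\max\{0,\lfloor(q-6e)/2\rfloor\}$ seats vacant. A later round that starts with $n$ vacant seats leaves $\max\{0,\lfloor(n-5e)/2\rfloor\}$. Inequality (5) says that $q\le(5e+1)(2^r-1)+e$. By induction, at most $(5e+1)(2^{r-\ell}-1)$ seats are vacant after round $\ell\geq 1$. Hence $r$ rounds fill all seats.

Each type is admitted in order of score and $o_A+o_B=q$, so the admitted wrong students all have the same type. It follows that, at the start of a round, no wrong student of the leading type has been admitted. Otherwise, the last admitted student of the other type, whose value is lower, would also be wrong.

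Suppose that some slot admits an $(e+1)$-th wrong student, say of type $A$. (The case of $B$ is symmetric.) Fewer than $o_B$ students of type $B$ have been admitted by then. Thus, up to and including this slot, a right student of type $B$ and some student of type $A$ are always waiting. In particular, every reserved slot so far has admitted its own type.

Consider the round containing this slot. If Step 1 reserves slots for $A$, no wrong student was admitted before the round, and Step 1 admits at most $e$. If it does not, Step 1 admits no student of type $A$. In either case our slot comes after Step 1. Thus $(d_A,d_B)$ are the actual counts at the end of Step 1, and $d_B<o_B$.

Step 2 admits no wrong student, by Lemma 3. A slot $x=(q-1-d_B,\ d_B)$ has $x_B<o_B$ and $x_A\ge o_A$, so by Lemma 2 no such slot has so far admitted a wrong student. Hence our slot is $x=(d_A,\ q-1-d_A)$.

Step 3 lists only $e$ slots of this kind, so some wrong student was admitted by the end of Step 1. That is, $d_A>o_A$. But then $x_A\ge o_A$ and $x_B<o_B$, contradicting Lemma 2. Therefore the rule guarantees $e$.

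**Necessity of (5).** Use the bonuses and ordinary cells in (3). Add cells $G_0,\dots,G_r$ of alternating types, where $G_p$ has score $(r+2-p)q$. The students of $G_p$ outrank those of all later cells $G_{p'}$ and of all ordinary cells. Suppose that $C$ guarantees $e$.

We construct a state after each round $\ell$ whose live cells are the ordinary cells and $G_p,\dots,G_r$, for some $p\le\ell$. Let $n=q-|D|$, and let $u$ be the number of students in $D$ who are outranked by the students of $G_p$. The applicant set $D\cup Z$ shows that $u\le e$. Initially, $p=0$, $n=q$ and $u=0$.

Let $\ell<r$, and let the next round have $k$ slots. Let $\rho$ count its slots whose top live cell is not $G_p$. Let $\rho'$ count its slots whose top cell, among the live cells other than $G_p$, is not $G_{p+1}$. The cells $G_p$ and $G_{p+1}$ have different types, and $\rho$ and $\rho'$ are at least the corresponding counts in Lemma 5. Hence
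$$2k\le n+4e+1+\rho+\rho'.\tag{6}$$

If $u+\rho\ge\rho'$, advance with all live cells. The round then admits $\rho$ further students outranked by $G_p$. Otherwise, advance with all live cells except $G_p$, and increase $p$ by one. The round then admits $\rho'$ students outranked by the new highest cell.

In both cases, the new state has $n^+=n-k$ and $u^+\ge\max\{u+\rho,\rho'\}$. Thus $2u^+\ge u+\rho+\rho'$, and (6) gives
$$2(n^++u^++4e+1)\ge n+u+4e+1.$$
So each round at most halves $n+u+4e+1$. This quantity starts at $q+4e+1$. After round $r$ it is at most $5e+1$, because $n=0$ and $u\le e$. This proves (5). **Q.E.D.**

### Proof of Proposition 1

Choose $\eta>0$ smaller than $\alpha_B(x-1)-\alpha_B(x)$ for all $x\in\{1,\dots,q\}$. In particular, $\eta<1/2$. Let
$$\gamma(A,x)=\tfrac12+\eta,\qquad\gamma(B,x)=\tfrac12-\alpha_B(x).$$
These scores lie in $[0,1]$ and satisfy (2). Add one cell of each type with score 1. Its students outrank all ordinary students, because $\gamma(t,x)+\alpha_t(0)<1$ and bonuses are nonnegative.

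If a one-round rule guarantees $e$, Lemma 5 with $k=n=q$ gives $2(q-2e-1)\le q-1+2e$. That is, $e\ge(q-1)/6$. **Q.E.D.**

### Proof of Theorem 2

For the upper bound, use the slots of Lemma 3 in every round in which seats remain. They admit $q-g^r(q)$ right students. Fill the other seats with arbitrary slots at the end of round $r$.

For the lower bound, use (3) and add one cell $H_t$ with score $2q$ for each type $t$. Suppose that $C$ guarantees $e$, and advance with all cells in every round. Let $n_\ell$ be the number of vacant seats after round $\ell$, and let $a=(m+1)e$. Both parts of Lemma 5 together show that round $\ell+1$ has at most $\lceil n_\ell/m\rceil+a$ slots. Hence $n_{\ell+1}\ge g(n_\ell)-a$.

On the integers, $g$ is non-decreasing and satisfies $g(n-ma)=g(n)-(m-1)a$. Induction therefore gives $n_\ell\ge g^\ell(q)-ma$. Since $n_r=0$, we obtain $g^r(q)\le m(m+1)e$.

Finally, let $r^*$ be the least $r$ with $g^r(q)=0$. Since $g(n)=n-1$ for $1\le n\le m$, we have $r^*=q$ if $q\le m$. If $q>m$, the inequality $g(n)\le(1-1/m)n$ gives $r^*\le\lceil m\ln(q/m)\rceil+m$. The inequality $g(n)+m-1\ge(1-1/m)(n+m-1)$ gives $r^*\ge(m-1)\ln(1+q/(m-1))$. **Q.E.D.**

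## Appendix D

We derive Theorem 3 from two lemmas.

**Lemma 6.** *Suppose that $\kappa=(m/q)^{1/r}\ge2$. Then $q-E(q,m,r)\le r+q/\log_2\kappa$. If $\kappa\ge2^q$, then $q-E(q,m,r)\le r$.*

**Proof.** By Ramsey (1930), for all $a$ and $\nu$ there is a number $R(a,\nu)\ge\nu$ with the following property. If the pairs from a set of at least that size are colored with $a$ colors, then some $\nu$-element subset has all its pairs of one color. Let $\nu_r=1$ and $\nu_\ell=R(2^{qm},\nu_{\ell+1}+2)$ for $\ell<r$.

Let $\alpha_t(0)=2$ and $\alpha_t(x)=0$ for $x\ge1$. Take $\nu_0$ distinct scores in $[0,1]$, and create a cell $(t,\lambda)$ for every type $t$ and every such score $\lambda$. Fix a rule $C$. After each round $\ell$, we construct a state and a set $Y^*$ of types with the following properties.

- The live cells form a product $W\times\Lambda$, where $|W|\ge m\kappa^{-\ell}$ and $|\Lambda|\ge\nu_\ell$.
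- Every student in $D$ has a type in $Y^*$ or a score below $\min\Lambda$.

Initially $Y^*=\emptyset$. A round without slots needs no change, so suppose that round $\ell+1$ has $k\ge1$ slots.

First, we select scores. For $\lambda'<\lambda$ in $\Lambda$ and $t\in W$, let $S_t(\lambda',\lambda)$ be the set of slots of the round that rank $(t,\lambda)$ above every cell in $W\times\{\lambda'\}$. Color the pair $\{\lambda',\lambda\}$ by the family $(S_t(\lambda',\lambda))_{t\in W}$. There are at most $2^{qm}$ colors, so all pairs among some $\nu_{\ell+1}+2$ scores have one color $(S_t)_{t\in W}$. Let $\lambda^-$ and $\lambda^+$ be the lowest and highest of these scores, and let $\Lambda'$ consist of the others.

Second, we select types. Let $y=\lceil k/\log_2\kappa\rceil$, so that $1\le y\le k\le q\le|W|$. There are $2^k$ sets of slots. Hence some set $U$ equals $\bigcup_{t\in Y}S_t$ for at least a fraction $2^{-k}$ of the $y$-element sets $Y\subseteq W$. All these sets lie in $W'=\{t\in W:S_t\subseteq U\}$. Therefore
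$$\left(\frac{|W'|}{|W|}\right)^y\ge\binom{|W'|}{y}\Big/\binom{|W|}{y}\ge2^{-k},$$
which gives $|W'|\ge|W|/\kappa$. Fix one such set $Y$.

Third, advance with the cells in $Y\times\{\lambda^+\}$, $W'\times\Lambda'$ and $W\times\{\lambda^-\}$. No slot admits a student from $W'\times\Lambda'$. Indeed, suppose that the top cell of a slot is $(t,\lambda)\in W'\times\Lambda'$. Then the slot belongs to $S_t(\lambda^-,\lambda)=S_t\subseteq U$. It therefore belongs to $S_{t'}=S_{t'}(\lambda,\lambda^+)$ for some $t'\in Y$. So it ranks $(t',\lambda^+)$ above $(t,\lambda)$, a contradiction.

Add $Y$ to $Y^*$ and keep only $W'\times\Lambda'$ live. Both properties are preserved.

After round $r$, let $X=D\cup Z$. Then $C(X)=D$ and $|W|\ge q$. Let $K$ be stable and let $j\in K$. Some type in $W$ is absent from $K\setminus\{j\}$. If $j$ had a score below $\min\Lambda$, or shared her type with another member of $K$, then a student of the absent type in $Z$ would lie outside $K$ and violate stability with $j$.

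Hence the members of $K$ have distinct types and scores at least $\min\Lambda$. It follows that $|C(X)\cap K|\le|Y^*|$. A round with $k$ slots adds at most $\lceil k/\log_2\kappa\rceil$ types to $Y^*$, and the rounds have $q$ slots in total. Both bounds follow. **Q.E.D.**

**Lemma 7.** *Let $\beta=\lceil2L+7\rceil$ and $s=\lceil\beta/r\rceil$. If $\beta\le q$, then $q-E(q,m,r)\ge q/(4(s+1))$.*

**Proof.** Form $\beta$ groups of $b=\lfloor q/\beta\rfloor$ seats each, so that $q/2\le\beta b\le q$. Each pair $(t,x)\in T\times\{0,\dots,q-1\}$ will **mark** exactly one seat in each group. For vectors $v\le o$ in $\mathbb Z_+^T$ with $\sum_to_t=q$ and $\sum_tv_t\le q/2$, let
$$P(v,o)=\{(t,x):v_t\le x<o_t\}.$$
This set has at least $q/2$ elements.

First, we show that the marks can be chosen so that, for every such $(v,o)$, the pairs in $P(v,o)$ together mark more than $\beta b/2$ seats. Choose all marks uniformly and independently. Fix $(v,o)$ and a set $U$ of at most $\beta b/2$ seats. By the inequality of arithmetic and geometric means, all marks of a given pair fall in $U$ with probability at most $2^{-\beta}$. For all pairs in $P(v,o)$ together, the probability is at most $2^{-\beta q/2}$.

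There are at most $2^q$ sets $U$ and at most $\binom{m+q}{q}\le(2.72(1+m/q))^q$ vectors $o$. For each $o$, there are at most $\prod_t(o_t+1)\le2^q$ vectors $v$. The probability of failure is thus at most
$$\left(11\,(1+m/q)\,2^{-\beta/2}\right)^q<1,$$
because $2^{\beta/2}\ge2^{7/2}(2+m/q)$. Fix marks with the required property.

Second, we define the rule for a generic problem. Distribute the groups over the rounds, with at most $s$ groups in each. Suppose that $d_t$ students of type $t$ were admitted before the current round. A seat of this round uses the bonus slot in which $x_t$ is the least $x\ge d_t$ such that $(t,x)$ marks the seat, or $\infty$ if there is none. The other $q-\beta b$ seats use arbitrary bonus slots at the end of round $r$.

Third, we bound the error. Fix $X$, let $o$ be as in Lemma 1, and let $v_t$ be the number of right students of type $t$ in $C(X)$. Let $V=\sum_tv_t$. If $V>q/2$, we are done. Otherwise, more than $q/4$ seats are marked by $P(v,o)$.

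Consider one of these seats, marked by $(t',x')$ with $v_{t'}\le x'<o_{t'}$. Some right student of type $t'$ is never admitted, so exactly $v_{t'}$ students of that type are ever admitted. Hence $d_{t'}\le x'$, and the slot of this seat has $x_{t'}\le x'<o_{t'}$.

Suppose that this seat admits a wrong student of type $t$. By Lemma 2, $d_t\le x_t<o_t$. The applicant with the $(x_t+1)$-th highest score in $X^t$ is therefore right and was still waiting when the round began. She was admitted in this round, because a wrong student of her type is admitted now. Charge the seat to her.

An admitted right student corresponds to a single pair $(t,x)$. She is charged only by seats that this pair marks in her own round, and there are at most $s$ such seats. Hence, among the seats marked by $P(v,o)$, at most $sV$ admit wrong students and at most $V$ admit right students. Therefore $(s+1)V\ge q/4$. **Q.E.D.**

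### Proof of Theorem 3

Write $F=q-E(q,m,r)$. Clearly $F\le q$.

If $m/q\ge2^r$, then $L\le2\log_2(m/q)$, and Lemma 6 gives $F\le r+2qr/L$. If $m/q<2^r$, then $L\le r+1\le2r$, so $F\le q\le2qr/L$. In both cases $F\le2M$.

Since $g(n)\le n-1$ for $n\ge1$, Theorem 2 gives $F\ge\min\{q,r\}$. Together with the second part of Lemma 6, this proves the last statement of the theorem.

It remains to show that $M\le49F$. Since $L\ge1$, we have $\beta\le10L$. If $\beta\le q$, then $s+1\le10L/r+2\le12\max\{1,L/r\}$, and Lemma 7 gives
$$\min\{q,\ qr/L\}\le48F.$$
If $\beta>q$, then $qr/L<10r$, and the same inequality follows from $F\ge\min\{q,r\}$. Hence
$$M\le\min\{q,r\}+\min\{q,\ qr/L\}\le49F.$$
**Q.E.D.**
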